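# Learning multiple languages in groups: a counting proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner reads an interleaving of n languages and has to sort them into at least m groups, giving a grammar for each group. Jain and Kinber showed that the difference n − m governs the difficulty of this task. If n − m > n′ − m′ and m′ ≥ 2, then some class of disjoint languages is explanatorily learnable with parameters (m, n), but is not even behaviourally correctly learnable with parameters (m′, n′). We give a shorter proof of this theorem, in which the behaviour of individual machines need not be analysed. The languages are rows and columns of square grids. They form uncountably many classes, all learnable with parameters (m, n), and no machine learns two of these classes with parameters (m′, n′). The argument also applies to groups of bounded size.

*Keywords:* Inductive inference; Learning in the limit; Unions of languages; Counting arguments

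## 1. Introduction

This paper belongs to the study of learning from data that come from several sources at once. Someone who overhears several conversations may be able to sort the voices into a few groups, and yet be unable to single out each speaker. Jain and Kinber [4] formalized this distinction between coarse and fine classification. Their learner receives a text for a union of n languages and must eventually describe a partition of these languages into at least m groups.

The underlying model is Gold's identification in the limit [3]. In its explanatory version (**Ex**), the conjectures must stabilize on a correct answer. In its behaviourally correct version (**Bc**) [1,6], they may keep changing, provided that almost all of them are correct. The two extreme tasks, describing the whole union and describing each of its members, were compared by Jain, Ng and Tay [5].

Our aim is a simpler proof of the main separation of [4], Theorem 7 there, which is Theorem 3 below. The original proof is the only earlier one known to us. It uses a sequence of blocks, each a cycle that can be cut into pairs in two ways, and pads every block with a further family of singleton languages. The cut of the i-th block is chosen inductively to defeat the i-th machine. One first asks whether this machine keeps the block together infinitely often. If it does not, one finds two neighbouring points that it separates infinitely often, and chooses the cut according to their parity.

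We take three ideas from [4]:

- a block has two decompositions into languages;
- its name records the choices made in all earlier blocks;
- the successful learner merges languages only in the last block it sees.

Coding initial segments in this way is familiar from the retraceable sets of Dekker and Myhill [2], and counting machines is a standard method in recursion theory.

The simplification comes from comparing two classes at the first block where they differ. A single conjecture must then be correct for both decompositions of that block, so no machine learns both classes. This removes the inductive choice, the search for a pair separated infinitely often, and the case distinctions. We use the rows and the columns of a grid as the two decompositions, which reduces the combinatorics to the fact that every row meets every column. Padding languages are not needed, since the two classes already share the languages of their earlier blocks.

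The proof, given in Section 3, uses no result from the papers cited. Section 4 adapts it to groups of bounded size.

## 2. Notations and preliminaries

We write N for the set of natural numbers and W_i for the recursively enumerable language with grammar i in a fixed acceptable numbering. Finite sets are identified with their canonical indices. For each finite set we fix a *standard grammar*, computable from its canonical index. Tuples of numbers and binary strings are coded into N by a computable one-to-one map ⟨·, …, ·⟩. **DisjClass** is the collection of all classes of pairwise disjoint recursively enumerable languages.

The letter α denotes a finite binary string, and |α| is its length. We write α ⊑ f if α is a prefix of the finite or infinite binary sequence f.

A *text* for a language L is an infinite sequence over N ∪ {#} in which the numbers that occur are exactly the elements of L. The first t terms of a text T form the sequence T[t], and content(T[t]) is the set of numbers among them. A *learning machine* is an algorithm that maps such finite sequences to conjectures. Here a conjecture is always a finite set of grammars.

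## 3. Learning languages in groups

We first recall the criteria of [4, Definitions 3 and 4].

**Definition 1.** A conjecture S is *m-correct* for distinct languages L_1, …, L_n if, for some k ≥ m, one can write S = {i_1, …, i_k} and partition the list L_1, …, L_n into k non-empty groups so that W_{i_j} is the union of the j-th group, for 1 ≤ j ≤ k.

**Definition 2** ([4]). Let **M** be a learning machine and 𝓛 a class of recursively enumerable languages.

(a) **M** *[m, n]***MultBc***-identifies* 𝓛 if, for all distinct L_1, …, L_n ∈ 𝓛 and every text T for their union, **M**(T[t]) is m-correct for L_1, …, L_n for all but finitely many t.

(b) **M** *[m, n]***MultEx***-identifies* 𝓛 if, in addition, **M**(T[t]) is eventually constant on every such text.

The collections of classes identified by some machine in these senses are denoted by [m, n]**MultBc** and [m, n]**MultEx**.

We can now state and prove the separation.

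**Theorem 3** (Jain and Kinber [4, Theorem 7]). *Let 1 ≤ m ≤ n and 2 ≤ m′ ≤ n′, with n − m > n′ − m′. Then some class in* **DisjClass** *belongs to* [m, n]**MultEx** *but not to* [m′, n′]**MultBc**.

**Proof.** Put d = n′ − m′ + 2, so that 2 ≤ d ≤ n − m + 1. To each binary string α assign the grid

$$Q_\alpha=\{\langle \alpha,x,y\rangle \mid x,y<d\}.$$

Its d *rows* are obtained by fixing x, and its d *columns* by fixing y. For a finite or infinite binary sequence f, let

$$\mathcal L_f=\{\text{rows of }Q_\alpha \mid \alpha0\sqsubseteq f\}\ \cup\ \{\text{columns of }Q_\alpha \mid \alpha1\sqsubseteq f\}.$$

The members of 𝓛_f are non-empty, finite and pairwise disjoint. The class 𝓛_α is finite and computable from α, and 𝓛_α ⊆ 𝓛_f whenever α ⊑ f.

**Claim 4.** *For every infinite f, 𝓛_f ∈* [m, n]**MultEx**.

**Proof.** Let C be the content seen so far. The learner takes the longest α such that Q_α meets C. (It breaks ties lexicographically, and outputs ∅ if there is no such α.) It conjectures the standard grammars for C ∩ Q_α and for those members of 𝓛_α that are contained in C.

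Suppose the input is a union of n languages from 𝓛_f. This union is finite, so C eventually equals it and the conjecture stabilizes. At that point α ⊑ f, and each input language either lies in Q_α or belongs to 𝓛_α. By disjointness, the members of 𝓛_α contained in C are all input languages. Thus the input languages inside Q_α, at most d in number, form one group, and every other input language forms a group by itself. This gives at least n − d + 1 ≥ m groups. □

**Claim 5.** *If f ≠ g are infinite and both begin with m′ zeros, then no machine* [m′, n′]**MultBc***-identifies both 𝓛_f and 𝓛_g.*

**Proof.** Let α be the longest common prefix of f and g, say with α0 ⊑ f and α1 ⊑ g. Since |α| ≥ m′, we can choose m′ − 2 members of 𝓛_α ⊆ 𝓛_f ∩ 𝓛_g. Adding the d rows of Q_α gives a list of n′ languages from 𝓛_f. Adding the d columns instead gives a list of n′ languages from 𝓛_g. The two lists have the same union. On a text for this union, a machine identifying both classes eventually outputs a conjecture that is m′-correct for both lists.

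Take a grammar i in this conjecture such that W_i meets Q_α. Then W_i ∩ Q_α is both a union of rows and a union of columns. It contains a row, so it meets every column, so it is all of Q_α. Hence all d rows lie in one group. The first list has only m′ − 2 other languages, so there are at most m′ − 1 groups, a contradiction. □

Uncountably many infinite sequences f begin with m′ zeros, and there are only countably many machines. By Claim 5, one of the corresponding classes 𝓛_f is outside [m′, n′]**MultBc**. By Claim 4, this class is in [m, n]**MultEx**. ■

## 4. Some extensions

The criterion [m, r, n]**MultEx** of [4, Definition 15] is obtained from [m, n]**MultEx** by requiring each group in Definition 1 to contain at most r languages. To meet this requirement, we use several small grids in place of one large grid.

**Theorem 6.** *Assume the hypotheses of Theorem 3, and let n′ ≤ r(m′ − 1). Then some class in* **DisjClass** *belongs to* [m, r, n]**MultEx** *but not to* [m′, n′]**MultBc**.

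**Proof.** Since m′ − 1 ≤ n′ ≤ r(m′ − 1), we can write n′ = d_1 + ⋯ + d_{m′−1} with 1 ≤ d_j ≤ r. Let Q_α now be the union of the m′ − 1 grids

$$Q_\alpha^j=\{\langle\alpha,j,x,y\rangle \mid x,y<d_j\},\qquad 1\le j<m'.$$

The rows and columns of Q_α are those of all these grids. Define 𝓛_f as before.

The learner is that of Claim 4, except that it gives a separate grammar for each non-empty set C ∩ Q_α^j instead of one grammar for C ∩ Q_α. In the limit, each group has at most r members. Merging within Q_α^j lowers the number of groups by at most d_j − 1, so the number of groups is at least

$$n-\sum_j(d_j-1)=n-(n'-m'+1)\ge m.$$

Thus 𝓛_f ∈ [m, r, n]**MultEx** for every infinite f.

Now let f ≠ g be infinite, with longest common prefix α. Then Q_α is a union of n′ rows from one of 𝓛_f, 𝓛_g, and a union of n′ columns from the other. As in Claim 5, a conjecture correct for both lists keeps each Q_α^j within one group, and so has at most m′ − 1 groups. Hence each machine [m′, n′]**MultBc**-identifies 𝓛_f for at most one infinite f, and counting finishes the proof. ■

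Theorem 6 implies the separation in [4, Theorem 20(b)]. The hypotheses there include n − m > n′ − m′ and the existence of a placement of n′ balls in fewer than m′ boxes, with at most r balls per box. Such a placement gives n′ ≤ r(m′ − 1), and in particular m′ ≥ 2. The class obtained here defeats all **Bc**-learners, whatever the size of their groups, whereas [4, Theorem 20(b)] is stated for **Ex**-learners with bounded groups.

## 5. Conclusions

The separation by n − m rests on two facts. A text cannot distinguish the rows of a grid from its columns, and the name of a later grid reveals which of the two was chosen. The negative half of the proof uses nothing about the learners except that there are countably many of them. Theorems 3 and 6 therefore remain true when the **Bc**-learners may consult any fixed oracle, while the **Ex**-learner stays computable and does not depend on f.
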